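# Weighted Monte Carlo Estimators and Regression Residuals

Claude

*Autonomous unpublished manuscript*

Weighted Monte Carlo reweights independent replications so that control variables average to prescribed values, choosing the weights by minimizing a separable convex objective. For the unbiased case, Glasserman and Yu (2005) proved that the resulting estimator is within $O_p(1/n)$ of the linear control variable estimator. They assume finite third moments, a nonsingular covariance matrix, a smooth strictly convex objective with positive curvature at 1, and Lagrange multipliers that converge at rate $n^{-1/2}$. We prove this theorem in three short steps, using the orthogonality of least squares residuals in place of an expansion of the multipliers. We also show that the assumption on the multipliers can be dropped. For the biased case, we show by counterexample that their central limit theorem needs further hypotheses. We prove it after adding two integrability conditions, one of which is automatic for the quadratic, entropy, and empirical likelihood objectives.

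*Subject classifications:* simulation: statistical analysis, efficiency.

## 1. Introduction

A simulation often produces, alongside the output of interest, other quantities whose means are known. The errors observed in these controls can be used to correct the output. The method of linear control variables (LCV) makes the correction by regression. Weighted Monte Carlo (WMC) makes it by changing the weights of the replications until the controls average to their targets.

Glasserman and Yu (2005) analyze WMC in two cases. In the *unbiased* case, the targets are the means of the controls, and their Theorem 1 states that WMC and LCV differ by $O_p(1/n)$. In the *biased* case, the targets are other values, and their Theorem 2 asserts asymptotic normality about a limit that depends on the objective.

Our main result is a short proof of their Theorem 1 in full. Under its hypotheses (third moments, nondegenerate controls, a smooth objective with positive curvature at 1, and root-$n$ multipliers), the argument runs as follows. The difference between the two estimators is the weighted average of the least squares residuals. The residuals are orthogonal to every affine function of the controls, so only the nonlinear part of the weights contributes. That part is quadratic in the error of the multipliers, and hence of order $1/n$. A separate contraction argument shows that the assumed rate for the multipliers follows from the other hypotheses.

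Residuals also simplify the biased case, but here the published statement has to be corrected. We give two examples that satisfy its hypotheses and violate its conclusion. We prove the central limit theorem with two added integrability conditions, neither of which can simply be deleted.

The comparison of weighting with regression has a long history. Deville and Särndal (1992, Result 5) obtain the $O_p(1/n)$ equivalence in survey sampling, for bounded auxiliary variables. Like Glasserman and Yu, they proceed by expanding the multipliers. Szechtman and Glynn (2001) treat the empirical likelihood objective in simulation.

Two recent papers are closer to our argument. Bruns-Smith et al. (2023, Proposition 3.1 and Remark 5) show that linear weights reproduce a least squares prediction exactly and that nonlinear weights add an approximation error. Lee and Kim (2026), calibrating on an intercept and a fitted predictor, state that a calibration estimator and a regression estimator differ by the order of the squared multiplier; they assume the root-$n$ rate. We have compared our argument with these statements but not with the proofs in their appendices, and we do not claim the underlying cancellation as new. Our contribution is a complete argument from it that allows unbounded controls with only three moments and needs no assumption on the multipliers, together with the correction in the biased case.

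Section 2 defines the estimators and records the residual identity. Section 3 proves the main theorem, §4 treats the biased case, and §5 concludes. Appendix A contains the counterexamples, and Appendix B verifies the condition on the multipliers.

## 2. Weighted Monte Carlo Estimators

### 2.1. Formulation

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. and square integrable, with $X\in\mathbb R^d$ and $Y\in\mathbb R$. We assume throughout that $\mathsf E[X]=0$ and that the covariance matrix $\Sigma_X$ of $X$ is nonsingular. Given a target $c_X\in\mathbb R^d$, set

$$
Z=\begin{pmatrix}1\\X\end{pmatrix},\qquad Z_i=\begin{pmatrix}1\\X_i\end{pmatrix},\qquad c=\begin{pmatrix}1\\c_X\end{pmatrix},\qquad G_n=\frac1n\sum_{i=1}^n Z_iZ_i^\top .
$$

Then $G_n$ converges almost surely to the nonsingular matrix $G=\mathsf E[ZZ^\top]$. Bars denote sample means, and $\|\cdot\|$ is the Euclidean or operator norm.

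Let $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex. We assume that $h$ is strictly convex on its effective domain, that this domain contains $(0,\infty)$, and that $h$ is differentiable in its interior. The WMC estimator is $\hat Y_{\rm WMC}=n^{-1}\sum_i\omega_iY_i$, where the weights solve

$$
\min\ \sum_{i=1}^n h(\omega_i)\qquad\text{subject to}\qquad \frac1n\sum_{i=1}^n\omega_iZ_i=c. \tag{1}
$$

Write $H$ for the inverse of the strictly increasing function $h'$. Suppose that a vector of multipliers $\theta_n\in\mathbb R^{d+1}$ satisfies

$$
\frac1n\sum_{i=1}^n H(\theta_n^\top Z_i)Z_i=c. \tag{2}
$$

Then $\omega_i=H(\theta_n^\top Z_i)$ is the unique solution of (1). Indeed, for any feasible $w$, summing the tangent inequalities $h(w_i)\ge h(\omega_i)+\theta_n^\top Z_i(w_i-\omega_i)$ cancels the linear terms, and the resulting inequality is strict unless $w=\omega$.

Our limits are in probability or in distribution ($\Rightarrow$). The estimators may therefore be defined arbitrarily on events whose probability tends to zero, such as the event that $G_n$ is singular.

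### 2.2. Residuals

The constraint in (1) gives, for every $\gamma\in\mathbb R^{d+1}$, random or not,

$$
\hat Y_{\rm WMC}=\gamma^\top c+\frac1n\sum_{i=1}^n\omega_i\,(Y_i-\gamma^\top Z_i). \tag{3}
$$

For the unbiased case we use the least squares coefficients and residuals,

$$
\hat\gamma=G_n^{-1}\,\frac1n\sum_{i=1}^n Z_iY_i,\qquad \hat\varepsilon_i=Y_i-\hat\gamma^\top Z_i,\qquad\text{for which}\qquad \sum_{i=1}^n Z_i\hat\varepsilon_i=0. \tag{4}
$$

By the law of large numbers, $\hat\gamma$ converges to a finite limit. If $\hat\beta$ denotes its last $d$ components, then its first component, the intercept, is the LCV estimator $\hat Y_{\rm cv}=\bar Y-\hat\beta^\top\bar X$.

## 3. Variance Reduction in the Unbiased Case

### 3.1. Quadratic Case

In this section $c_X=0$, so $\hat\gamma^\top c=\hat Y_{\rm cv}$, and (3) becomes

$$
\hat Y_{\rm WMC}-\hat Y_{\rm cv}=\frac1n\sum_{i=1}^n\omega_i\hat\varepsilon_i. \tag{5}
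$$

For $h(w)=w^2/2$, the weights $\omega_i=c^\top G_n^{-1}Z_i$ are linear in $Z_i$, so (4) makes the right side zero. This recovers the known equality of the two estimators for the quadratic objective (Glasserman and Yu 2005, Proposition 1).

### 3.2. General Convex Objective

Put $\lambda_0=h'(1)$ and $\theta_0=(\lambda_0,0,\ldots,0)^\top$. We use two conditions.

**Condition (S).** The function $h$ is three times continuously differentiable near 1, and $h''(1)>0$.

**Condition (A).** With probability tending to one, (2) has a solution $\theta_n$, and $\theta_n-\theta_0=O_p(n^{-1/2})$.

Both are implied by the hypotheses of Glasserman and Yu, who require smoothness on the whole domain of $h$ and also uniqueness of the multipliers. (Their limiting multiplier is the unique solution of $\mathsf E[H(\theta^\top Z)Z]=c$, and $\theta_0$ is a solution.)

Under (S), the inverse function $H$ is twice continuously differentiable near $\lambda_0$, and $H(\lambda_0)=1$. With $\kappa=H'(\lambda_0)=1/h''(1)$, Taylor's theorem gives constants $C,\delta>0$ such that

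$$
H(\lambda_0+t)=1+\kappa t+r(t),\qquad |r(t)|\le Ct^2,\quad |r'(t)|\le C|t|\qquad\text{for }|t|\le\delta. \tag{6}
$$

**Theorem 1 (Glasserman and Yu).** *Suppose that $c_X=0$, that $\mathsf E\|X\|^3$ and $\mathsf E|Y|^3$ are finite, and that Conditions* (S) *and* (A) *hold. Then*

$$
\hat Y_{\rm WMC}=\hat Y_{\rm cv}+O_p(1/n).
$$

**Proof.** Let $\Delta=\theta_n-\theta_0$ and $t_i=\Delta^\top Z_i$, so that $\omega_i=1+\kappa t_i+r(t_i)$.

First, $1+\kappa t_i$ is a linear function of $Z_i$. By (4), it contributes nothing to (5), and so

$$
\hat Y_{\rm WMC}-\hat Y_{\rm cv}=\frac1n\sum_{i=1}^n r(t_i)\,\hat\varepsilon_i. \tag{7}
$$

Second, $\max_i|t_i|^3\le\|\Delta\|^3\sum_i\|Z_i\|^3=O_p(n^{-1/2})$. Thus, with probability tending to one, (6) applies to every $t_i$.

Third, on that event,

$$
|\hat Y_{\rm WMC}-\hat Y_{\rm cv}|\le C\|\Delta\|^2\cdot\frac1n\sum_{i=1}^n\|Z_i\|^2\big(|Y_i|+\|\hat\gamma\|\,\|Z_i\|\big).
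$$

Here $\|\Delta\|^2=O_p(1/n)$. The average is $O_p(1)$ by the law of large numbers, because $\hat\gamma$ converges and $\|Z\|^2|Y|\le\|Z\|^3+|Y|^3$. $\square$

The original proof expands the two estimators separately. It must then replace $H'$ at intermediate points by a constant in several sums, sharpen the rate of one multiplier to $1/n$, and find the leading term of the others, before the terms of order $n^{-1/2}$ can be seen to cancel (Glasserman and Yu 2005, Lemmas 3–5). In (7) those terms cancel exactly, whatever the value of the multipliers.

The hypothesis on the multipliers is in fact unnecessary. The following result is proved in Appendix B.

**Proposition 1.** *If $c_X=0$ and Condition* (S) *holds, then Condition* (A) *holds.*

From here on we use a standard fact, applied in this setting by Owen (1990). If $V,V_1,V_2,\ldots$ are i.i.d. and square integrable, then

$$
\max_{i\le n}|V_i|=o_p(\sqrt n). \tag{8}
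$$

This holds because $nP(|V|>\eta\sqrt n)\le\eta^{-2}\,\mathsf E[V^2;\,|V|>\eta\sqrt n]\to0$ for each $\eta>0$. It shows that second moments suffice for WMC and LCV to achieve the same variance reduction.

**Corollary 1.** *Suppose that $c_X=0$ and Condition* (S) *holds, and let $\beta=\Sigma_X^{-1}\mathsf E[XY]$. Then*

$$
\sqrt n\,(\hat Y_{\rm WMC}-\mathsf E[Y])\Rightarrow N\big(0,\mathsf{Var}[Y-\beta^\top X]\big).
$$

**Proof.** Proposition 1 and (8) give $\max_i|t_i|=o_p(1)$. Least squares gives $\sum_i\hat\varepsilon_i^2\le\sum_iY_i^2$. By (6) and the Cauchy–Schwarz inequality, with probability tending to one the absolute value of (7) is at most

$$
C\max_i|t_i|\,\Big(\frac1n\sum_i t_i^2\Big)^{1/2}\Big(\frac1n\sum_iY_i^2\Big)^{1/2}=o_p(n^{-1/2}).
$$

Since $\hat\beta\to\beta$, we also have $\hat Y_{\rm cv}=\bar Y-\beta^\top\bar X+o_p(n^{-1/2})$. The central limit theorem completes the proof. $\square$

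## 4. Convergence in the Biased Case

Now let $c_X$ be arbitrary. The counterpart of Condition (A) is the following.

**Condition (B).** Some $\theta\in\mathbb R^{d+1}$ satisfies $\mathsf E[H(\theta^\top Z)Z]=c$. With probability tending to one, (2) has a solution $\theta_n$, and $\theta_n-\theta=O_p(n^{-1/2})$.

Define

$$
T=\theta^\top Z,\qquad W=H(T),\qquad D=H'(T),\qquad J=\mathsf E[DZZ^\top],\qquad c_Y=\mathsf E[WY].
$$

Theorem 2 of Glasserman and Yu asserts that $\sqrt n(\hat Y_{\rm WMC}-c_Y)$ is asymptotically normal. Its hypotheses are third moments for $X$ and $Y$, three continuous derivatives for $h$, Condition (B) with unique multipliers, and the following:

$$
WZ\text{ is square integrable},\qquad \mathsf E[DZY]\text{ is finite},\qquad J\text{ is finite and nonsingular}. \tag{9}
$$

(They state the last condition through their matrix $C_H$, which is the Schur complement of $\mathsf E[D]$ in $J$.)

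These hypotheses do not suffice. Their proof uses a finite variance for $WY$, and their Lemma 6 uses a bound on $H''$ near all the points $\theta^\top Z_i$ at once. Neither is assumed. We add two conditions:

(a) $WY$ is square integrable.

(b) There is a positive function $\rho=\rho(X)$, with $\|Z\|/\rho$ square integrable, such that $H$ is continuously differentiable on $[T-\rho,T+\rho]$ and

$$
\mathsf E\big[D^*\,\|Z\|(\|Z\|+|Y|)\big]<\infty,\qquad\text{where } D^*=\max_{|s|\le\rho}H'(T+s).
$$

Appendix A shows that the central limit theorem can fail if either condition is omitted.

We again use (3), now choosing $\gamma$ so that the estimator is insensitive to the multipliers to first order. This device goes back to Randles (1982); Kim and Park (2010) use it for calibration estimators.

**Theorem 2.** *Suppose that Condition* (B), (9), (a), *and* (b) *hold. Let $\gamma=J^{-1}\mathsf E[DZY]$ and $\varepsilon=Y-\gamma^\top Z$. Then $\hat Y_{\rm WMC}\to c_Y$ in probability, and*

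$$
\sqrt n\,(\hat Y_{\rm WMC}-c_Y)\Rightarrow N\big(0,\mathsf{Var}[W\varepsilon]\big),\qquad \mathsf{Var}[W\varepsilon]<\infty .
$$

**Proof.** A subscript $i$ denotes evaluation at $(X_i,Y_i)$. Because $c_Y=\gamma^\top c+\mathsf E[W\varepsilon]$, identity (3) gives

$$
\hat Y_{\rm WMC}-c_Y=\frac1n\sum_i\big(W_i\varepsilon_i-\mathsf E[W\varepsilon]\big)+A_n,\qquad A_n=\frac1n\sum_i(\omega_i-W_i)\varepsilon_i .
$$

By (9) and (a), $W\varepsilon$ is square integrable, so the central limit theorem applies to the first term. It remains to show that $A_n=o_p(n^{-1/2})$.

Let $\Delta=\theta_n-\theta$. Fix $0<\eta\le1$ and put $m(\eta)=\max_{|s|\le\eta\rho}|H'(T+s)-D|$. Applying (8) to $\|Z\|/\rho$ shows that, with probability tending to one, $|\Delta^\top Z_i|\le\eta\rho_i$ for all $i\le n$. The mean value theorem then yields

$$
|A_n|\le\|\Delta\|\Big(\Big\|\frac1n\sum_iD_iZ_i\varepsilon_i\Big\|+\frac1n\sum_i m_i(\eta)\,\|Z_i\|\,|\varepsilon_i|\Big).
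$$

The choice of $\gamma$ makes $\mathsf E[DZ\varepsilon]=0$, so the factor in parentheses converges to $\mathsf E[m(\eta)\|Z\||\varepsilon|]$. Since $H'\ge0$, we have $m(\eta)\le D^*$. By (b) and dominated convergence, this expectation tends to zero as $\eta\downarrow0$. As $\sqrt n\|\Delta\|=O_p(1)$, the result follows. $\square$

For the three usual objectives, condition (b) follows from (9), which already implies $\mathsf E[D\|Z\|(\|Z\|+|Y|)]<\infty$.

*Quadratic objective.* Here $H(t)=t$. Taking $\rho=1$ gives $D^*=D$.

*Entropy objective.* For $h(w)=w\log w$, we have $H(t)=e^{t-1}$. Taking $\rho=1$ gives $D^*=eD$.

*Empirical likelihood objective.* For $h(w)=-\log w$, we have $H(t)=-1/t$ on $t<0$. Taking $\rho=|T|/2$ gives $D^*=4D$, and $\|Z\|/\rho=2W\|Z\|$ is square integrable.

Condition (b) also follows from (9) if $H''$ is bounded within a fixed distance of the support of $T$, which is the natural way to justify the original Lemma 6. In that case, take $\rho$ constant, so that $D^*-D$ is bounded.

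## 5. Concluding Remarks

Both results come from replacing the output by a residual before making any approximation. In the unbiased case, the sample residual removes the linear part of the weights exactly. Under third moments and Condition (S), the $O_p(1/n)$ equivalence then needs only a bound on a Taylor remainder.

In the biased case, a weighted population residual removes the linear part asymptotically and identifies the limiting variance. Condition (b) is sufficient for this argument, but we do not claim that it is the weakest possible. Our counterexamples concern asymptotic normality; we have not determined whether convergence in probability holds under the original hypotheses alone.

## Appendix A. Counterexamples in the Biased Case

The two examples share a construction. Let $X$ be scalar and symmetric. Let $Y=\xi\,y(X)$, where $\xi$ is an independent fair sign. Take $H=1+F$, where $F$ is smooth and odd, $F'\ge1$, and $F'(X)=1$ almost surely. Then $H$ is the inverse of $h'$ for a smooth, strictly convex $h$ on $\mathbb R$.

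Set $c_X=\mathsf E[XF(X)]$. Then $\theta=(0,1)^\top$ solves the population equation in Condition (B), and

$$
W=1+F(X),\qquad D=1,\qquad J=G,\qquad c_Y=0.
$$

In both examples, $X$ and $Y$ have third moments and $WZ$ is square integrable, so (9) holds.

We check Condition (B). Once $G_n$ is nonsingular, the left side of (2) is the gradient of a strongly convex function of $\theta_n$, so (2) has a unique solution. Put $\Delta=\theta_n-\theta$ and $\zeta_n=n^{-1}\sum_iW_iZ_i-c=O_p(n^{-1/2})$. Since $H'\ge1$,

$$
\Delta^\top G_n\Delta\le\frac1n\sum_i(\omega_i-W_i)\,\Delta^\top Z_i=-\Delta^\top\zeta_n ,
$$

so $\Delta=O_p(n^{-1/2})$. The same inequality with expectations shows that $\theta$ is unique. All the hypotheses of the original Theorem 2 therefore hold.

The weights do not depend on the signs $\xi_i$. Condition on the $X_i$ and on all signs except that of the largest term $|\omega_iy(X_i)|$. At least one value of the remaining sign makes the sum as large in absolute value as that term. Hence, for every $K$,

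$$
P\big(\sqrt n\,|\hat Y_{\rm WMC}|\ge K\big)\ge\tfrac12\,P\big(\max_i|\omega_i\,y(X_i)|\ge K\sqrt n\big). \tag{10}
$$

**Example 1 (Condition (b) holds, but (a) fails).** Let $F(t)=t$, which gives the quadratic weights. Let $P(|X|>x)=x^{-5}$ for $x\ge1$, and let $y(x)=|x|^{8/5}$. Then $\mathsf E[X^4]$ and $\mathsf E|Y|^3$ are finite, as required.

With probability tending to one, the largest $|X_i|$ exceeds $n^{0.199}$, and its weight $\omega_i=1+X_i+\Delta^\top Z_i$ satisfies $|\omega_i|\ge|X_i|/2$. For this index, $|\omega_iy(X_i)|\ge n^{0.517}/2$. By (10), the sequence $\sqrt n(\hat Y_{\rm WMC}-c_Y)$ is not tight.

**Example 2 (Condition (a) holds, but (b) fails).** For $k\ge1$, let $n_k=2^{4^k}$ and $b_k=\sqrt{n_k}/k^3$. Give $X$ mass $k/n_k$ at each of $\pm k$, with the remaining mass at 0, and let $y(x)=x^4$. Choose a smooth nondecreasing $S$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define the odd function $F$ by

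$$
F(t)=t+\sum_{k\ge1}b_k\,S\big(n_k(t-k)\big),\qquad t\ge0 .
$$

Thus $F$ has slope 1, apart from a rise of height $b_k$ on each interval $[k+1/n_k,\,k+2/n_k]$ and its mirror image. On $\{|X|=k\}$ we have $|F(X)|\le k+kn_k^{1/8}$. It follows that $X$ has all moments and that $WZ$ and $WY$ are square integrable.

Take $n=n_k$ and let $k\to\infty$. With probability tending to one:

- no $|X_i|$ exceeds $k$;
- some $X_i$ equals $k$;
- $\max_i|\Delta^\top Z_i|$, which is $O_p(k/\sqrt n)$, is less than $n^{-1/4}=1/n_{k-1}$.

On this event, $\omega_i-W_i-\Delta^\top Z_i$ vanishes if $|X_i|<k$, and is at most $b_k$ in absolute value if $|X_i|=k$. There are $O_p(k)$ indices of the second kind, so (2) gives

$$
G_n\Delta+\zeta_n=O_p(k^2b_k/n)=o_p(n^{-1/2}).
$$

Write $\Delta=(\Delta_1,\Delta_2)^\top$. Then $\sqrt n\,\Delta_2$ has a centered normal limit, which is nondegenerate because $WX$ is not constant. Since $\sqrt n\,\Delta_1=O_p(1)$, we get $P(\Delta_1+k\Delta_2\ge2/n)\to1/2$.

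When this inequality holds, any replication with $X_i=k$ has $\omega_i\ge b_k$, and hence $\omega_iy(X_i)\ge k\sqrt n$. By (10),

$$
\liminf_{k\to\infty}P\big(\sqrt{n_k}\,|\hat Y_{\rm WMC}-c_Y|\ge k\big)\ge\tfrac14 .
$$

Again the sequence is not tight. By Theorem 2, condition (b) must fail.

## Appendix B. Convergence of the Multipliers

Localizing the multipliers by means of (8) is familiar from Owen (1990) and Newey and Smith (2004). Here it takes the form of a contraction argument.

**Proof of Proposition 1.** By (6), the vector $\theta_0+u$ solves (2) if $u$ is a fixed point of

$$
\Phi(u)=(\kappa G_n)^{-1}\Big(c-\bar Z-\frac1n\sum_i r(u^\top Z_i)Z_i\Big).
$$

Let $a_n=2\|\Phi(0)\|$ and $M_n=\max_i\|Z_i\|$. Because $c=\mathsf E[Z]$, we have $a_n=O_p(n^{-1/2})$, and (8) gives $a_nM_n=o_p(1)$.

When $a_nM_n\le\delta$, the map $\Phi$ is defined on the ball $\|u\|\le a_n$. By (6), the norm of its derivative there is at most

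$$
\|(\kappa G_n)^{-1}\|\;C\,a_nM_n\,\frac1n\sum_i\|Z_i\|^2=o_p(1).
$$

With probability tending to one, this bound is at most $1/2$. Then $\|\Phi(u)\|\le\|\Phi(0)\|+\|u\|/2\le a_n$, so $\Phi$ is a contraction of the ball into itself. Its fixed point $u$ gives a solution $\theta_n=\theta_0+u$ of (2) with $\|\theta_n-\theta_0\|\le a_n=O_p(n^{-1/2})$. $\square$
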